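\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Single-Server Online Private Information Retrieval with Side Information:
Nonlinear Converses and the Asymptotic Total Download}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who knows $M$ of the $K$ messages on a server retrieves one message per round, and every demand must stay individually private. Kazemi, Karimi, Heidarzadeh and Sprintson gave the per-round capacities $C_1=(M+1)/K$ and $C_i=2^{i-1}(M+1)/(KM)$, $i\ge2$, for scalar-linear protocols when $K/(M+1)$ is a power of two. We allow arbitrary nonlinear answers, with queries that do not depend on the message contents. When each demand is a message that the user cannot yet decode, we prove this formula through round $t$ whenever $2^{t-1}(M+1)$ divides $K$.

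For independent demands and expected download we prove three further results. We find the exact capacities under the same divisibility condition. For every $K$, we show that the formula above gives $1/C_i$ up to an additive term bounded in terms of $M$ and $i$. Finally, we drop the requirement that earlier rounds be optimal. The least total download over a fixed number $t$ of rounds is then $(1+o(1))t^2K/M$, as $K\to\infty$ and then $M\to\infty$. Optimizing round by round costs about $K/2$ within two rounds.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages while hiding its index. With one server and no prior knowledge, perfect privacy costs all $K$ messages. If the user already holds $M$ messages whose indices the server does not know, the cost falls to $\lceil K/(M+1)\rceil$ \cite{kadhe}.

A query that uses side information also tells the server something about it. This matters when the user returns with another demand. Kazemi \emph{et al.}~\cite{kazemi} formalized this situation as \emph{online PIR} (OPIR), and defined the capacity of round $i$ as the best rate among protocols that are optimal in all earlier rounds. Their theorem gives the optimal downloads
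\begin{equation}\label{eq:d}
d_1=\frac{K}{M+1},\qquad d_i=\frac{KM}{2^{i-1}(M+1)}\quad(i\ge2).
\end{equation}
It assumes that the protocol is scalar-linear and that $K/(M+1)$ is a power of two. It also leaves open what a user gains by paying more in the first round.

\subsection{Main Contributions}

All our lower bounds allow nonlinear answers and any message length. Queries are assumed independent of the message contents. We treat two demand laws. The model of \cite{kazemi} has \emph{independent} demands, but its converse (Lemma~1 there) and its protocol take each new demand to lie outside the part that the user has already decoded. We call demands that the user cannot yet decode \emph{fresh}.

Theorem~\ref{thm:exact} proves \eqref{eq:d} for fresh demands and all protocols through round $t$, provided that $2^{t-1}(M+1)$ divides $K$. Under the same condition it gives the exact expected downloads for independent demands, which are strictly smaller from round 2 on. Theorem~\ref{thm:allK} removes divisibility: for independent demands and every $K$, the optimal expected download is $d_i+O_{M,i}(1)$.

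Theorem~\ref{thm:total} determines, for independent demands and in the limit of large $K$ and then large $M$, the trade-off among the expected cumulative downloads of the first $t$ rounds. Dividing the side information among the rounds and using each share once is asymptotically optimal. The least total is about $t^2K/M$, whereas $d_1+d_2>K/2$.

\subsection{Related Work}

The closest work is \cite{kazemi}, and we know of no later improvement of its theorem. Our first protocol keeps its idea of merging parts in pairs, and replaces its Cauchy matrices by plain sums. The random order in Lemma~\ref{lem:round} refines its left/right counting argument.

Individual privacy for several demands known in advance was introduced in \cite{ipir}. Under a divisibility condition, $t$ such demands can be retrieved with download $tK/(t+M)$ \cite{linear}. By Theorem~\ref{thm:total}, receiving them online costs asymptotically $t$ times as much. The idea of reserving side information for later use appears in \cite{reusable}, which studies one round and requires the reserved indices to stay hidden. Our converse makes no such requirement.

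The chain bound in Lemma~\ref{lem:chain} is the acyclic-subgraph bound of index coding \cite{index}, applied to PIR in \cite{kadhe}. One-round schemes correspond to locally recoverable codes \cite{lrc}, and Lemma~\ref{lem:first} is a quantitative relative of results on disjoint repair groups, such as \cite{gxy}. Lemma~\ref{lem:graph} adapts the semi-random approach to independent sets in triangle-free graphs, which goes back to \cite{aks}.

\section{Problem Formulation and Main Results}

Let $M\ge1$ and $K\ge2(M+1)$, and write $[K]=\{1,\dots,K\}$. The server stores independent messages $X_1,\dots,X_K$, each uniform over a fixed finite field and of entropy $L$. The user knows $X_S$ for a uniformly random $M$-subset $S\subset[K]$.

In round $i$ the user learns a demand index $W_i$ and sends a discrete query $Q_i$, computed from $S$, $W_{1:i}$ and private randomness. The answer $A_i$ is any function of $Q_{1:i}$ and the messages. The indices and queries are jointly independent of the messages, as in \cite{linear,reusable}. (The model of \cite{kazemi} formally lets queries depend on message contents, but its analysis does not use this.)

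Fix a value of $Q_{1:i}$. A set $T\subseteq[K]$ \emph{determines} $T'$ at round $i$ if $X_{T'}$ is a function of $X_T$ and $A_{1:i}$. This relation is transitive and persists in later rounds. A protocol must satisfy two conditions in every round $i\ge1$:
\begin{itemize}
\item \emph{Recoverability:} $S$ determines $W_i$ at round $i$.
\item \emph{Privacy:} $\P(W_j=w\mid Q_{1:i})=1/K$ for all $j\le i$ and $w\in[K]$.
\end{itemize}

Demands are \emph{independent} if, given $S$ and the past, $W_i$ is uniform on $[K]\setminus S$. They are \emph{fresh} if $W_i$ is instead uniform on the indices that $S$ does not determine at round $i-1$. If no such index remains, $W_i$ is uniform on $[K]\setminus S$.

The download and rate of round $i$ are $D_i=H(A_i\mid Q_{1:i})/L$ and $1/D_i$. We write $D_{\le i}=D_1+\dots+D_i$. The \emph{per-round capacity} $C_i$ is the supremum of $1/D_i$ over protocols that achieve $C_1,\dots,C_{i-1}$.

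For independent demands, privacy of $W_{i+1}$ gives $1/K=\P(w\notin S\mid Q_{1:i})/(K-M)$, that is,
\begin{equation}\label{eq:bal}
\P(w\in S\mid Q_{1:i})=M/K\qquad(w\in[K]).
\end{equation}
Conversely, $i$ valid rounds that satisfy \eqref{eq:bal} extend to a protocol: request the whole database in round $i+1$.

It follows that the suprema are attained for independent demands. Indeed, replace each query by the partition of the message space that its answer induces. This preserves both conditions and all downloads, and leaves finitely many queries. The admissible laws of $(S,W_{1:i},Q_{1:i})$ then form a polytope on which each $D_j$ is linear.

Throughout, $d_i$ is as in \eqref{eq:d}, and
\[
n=\frac{K}{M+1},\qquad \theta=\frac{K-2M}{2(K-M)}\in\Bigl(0,\frac12\Bigr).
\]

\begin{theorem}\label{thm:exact}
Suppose that $2^{t-1}(M+1)$ divides $K$.
\begin{itemize}
\item[(a)] For fresh demands, $1/C_i=d_i$ for all $i\le t$.
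\item[(b)] For independent demands, $1/C_1=n$ and $1/C_i=M(n-1)(1-\theta)\theta^{i-2}$ for $2\le i\le t$. If $n$ is a power of two, this holds for all $i\ge2$.
\end{itemize}
These capacities are achieved by a scalar-linear protocol over every field. If instead $K>2^{t-1}(M+1)$ is not a multiple of $2^{t-1}(M+1)$, then no protocol for fresh demands has $D_i=d_i$ for all $i\le t$.
\end{theorem}

The cost used in \cite{kazemi} is the largest entropy of $A_i$ over the values of $(S,W_{1:i})$. It is at least $LD_i$, and our protocol for fresh demands always downloads exactly $d_i$ symbols. So part (a) holds for that cost too.

\begin{theorem}\label{thm:allK}
For all $M$ and $i$ there is a constant $c(M,i)$ such that, for independent demands and every $K\ge2(M+1)$,
\[
|1/C_i-d_i|\le c(M,i).
\]
\end{theorem}

We do not determine the additive term exactly outside the cases of Theorem~\ref{thm:exact}.

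\begin{theorem}\label{thm:total}
Let the demands be independent, and fix $t\ge1$.
\begin{itemize}
\item[(a)] For all integers $m_1,\dots,m_t\ge0$ with sum at most $M-1$, some scalar-linear protocol has $D_i\le K/(m_i+1)+O_{M,t}(1)$ for all $i\le t$.
\item[(b)] For each $\varepsilon>0$ there is $M_0=M_0(t,\varepsilon)$ with the following property. If $M\ge M_0$ and $K\ge M_0M$, then for every protocol there are reals $m_1,\dots,m_t\ge0$ with sum $M$ such that
\[
D_{\le i}\ge(1-\varepsilon)\sum_{j=1}^{i}\frac{K}{m_j+\varepsilon M}\qquad(i\le t).
\]
\end{itemize}
In particular, $\min D_{\le t}=(1+o(1))\,t^2K/M$ as $K\to\infty$ and then $M\to\infty$.
\end{theorem}

The last assertion follows from (b) by convexity and from (a) with $m_i=\lceil M/t\rceil-1$.

\section{Converse Proofs}

\subsection{The First Round}

Given $Q_{1:i}$, let $\rho_i$ be the least size of a set that determines $[K]$ at round $i$. The \emph{span} of a pair $(S,w)$ with $w\notin S$ is $S\cup\{w\}$. A \emph{chain} is a sequence of such pairs $(S_k,w_k)$ in which $S_k$ determines $w_k$, and $w_k$ lies in no earlier span.

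\begin{lemma}\label{lem:chain}
We have $D_{\le i}\ge K-\E\rho_i$. If there is a chain of length $\ell$ at round $i$, then $\rho_i\le K-\ell$.
\end{lemma}

\begin{proof}
The first claim follows from
\[
KL=H(X_{[K]}\mid Q_{1:i})\le H(A_{1:i}\mid Q_{1:i})+L\,\E\rho_i\le LD_{\le i}+L\,\E\rho_i .
\]
For the second, $[K]\setminus\{w_1,\dots,w_\ell\}$ determines $w_1,\dots,w_\ell$ in this order.
\end{proof}

Given $Q_1$, call $(S,w)$ \emph{feasible} if it has positive probability as a value of $(S,W_1)$. By privacy, every $w$ has a feasible pair. A \emph{block} is an $(M+1)$-set $B$ such that every feasible pair with $w\in B$ has span $B$. Blocks are disjoint, and any $M$ elements of a block determine it. Let $Z$ be the set of indices in no block, and let $z=|Z|$.

\begin{lemma}\label{lem:first}
Every protocol satisfies $\displaystyle D_1\ge n+\frac{\E z}{(M+1)(2M+1)}$.
\end{lemma}

\begin{proof}
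Fix $Q_1$. We build a chain of feasible pairs, writing $R$ for the union of its spans. While possible, extend the chain by one of two moves: append a pair whose span meets $R$, or append two pairs whose spans meet each other. These moves add at most $M$ and $2M+1$ indices to $R$, respectively.

Suppose no move is possible. Then every feasible pair with $w\notin R$ has its span outside $R$. Moreover, if two such pairs have intersecting spans, each span contains the demand index of the other pair.

Let $T$ be the span of such a pair, and let $T'$ be the span of any feasible pair with demand $v\in T$. For $x\in T'$, let $T''$ be the span of a feasible pair with demand $x$. Since $T''$ meets $T'$, we have $v\in T''$. Then $T''$ meets $T$, so $x\in T$. Hence $T'=T$, and $T$ is a block.

Thus $[K]\setminus R$ is a union of blocks. So $Z\subseteq R$, and the number $k$ of moves is at least $z/(2M+1)$. Append one pair from each remaining block. The final length $\ell$ satisfies $(M+1)\ell\ge K+k$, and Lemma~\ref{lem:chain} applies.
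\end{proof}

\subsection{Later Rounds}

In this subsection, assume that demands are independent or that $z=0$ always. Then for every block $B$,
\begin{equation}\label{eq:closed}
W_1\in B\ \Rightarrow\ S=B\setminus\{W_1\},\qquad
W_1\notin B\ \Rightarrow\ S\cap B=\emptyset .
\end{equation}
The first implication is the definition of a block, and it gives the second when $z=0$. For independent demands and $v\in B$, the event $\{v\in S,\ W_1\in B\}$ already has probability $M/K$ given $Q_1$, so the second follows from \eqref{eq:bal}.

We define partitions $\cG_i$ of $[K]\setminus Z$ into \emph{cells}. Let $\cG_1$ consist of the blocks. Given $Q_{1:i}$, choose by a fixed rule a maximal collection of disjoint pairs of cells of $\cG_{i-1}$ that determine each other at round $i$. Merging these pairs gives $\cG_i$. By induction, any $M$ elements of a block determine its whole cell. Writing $g_i=|\cG_i|$, we have $g_i\ge g_{i-1}/2$, and cells of $\cG_i$ have size at most $2^{i-1}(M+1)$.

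For $G\in\cG_{i-1}$, call $w\in G$ \emph{served} if $\P(W_i=w,\ W_1\notin G\mid Q_{1:i})>0$. Let $y(G)$ be the fraction of $G$ that is served, and let $y_i=\sum_{G\in\cG_{i-1}}y(G)$. Write $x^+=\max(x,0)$.

\begin{lemma}\label{lem:round}
For $i\ge2$ and every value of $Q_{1:i}$,
\[
\rho_i\le z+Mg_i-\Bigl(M+\frac13\Bigr)\Bigl(g_i-g_{i-1}+\frac{y_i}{2}\Bigr)^{+}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:closed} and recoverability, each served $w\in G$ has a \emph{source}: a set that determines $w$ and lies either in $Z$ or in a single other cell of $\cG_{i-1}$. Fix one source for each served index.

By maximality, determination is a partial order on the unmerged cells. Call such a cell a \emph{root} if no other unmerged cell determines it. Assign every other unmerged cell to a root that determines it. A root together with its assigned cells is a \emph{cluster}.

We build a random determining set. Start with $Z$ and with $M$ elements of one block from each merged pair. Then process the clusters in uniformly random order. For a cluster with root $G$, fix in advance a block $B\subseteq G$ with $k\ge(M+1)y(G)$ served elements. Call a source \emph{available} if it lies in $Z$, in a merged pair, or in an earlier cluster. If $k_0$ of these $k$ elements have available sources, then adding $(M-k_0)^+$ elements of $B$ determines $B$, and so the whole cluster.

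Compared with paying $M$ for each cell, a cluster of $h$ cells saves $M(h-1)+\min(k_0,M)$. We claim that its expected saving is at least $(M/2+1/6)\sum y(G')$, summed over its cells. Note that a source outside the cluster is available with probability at least $1/2$.

\emph{Case $h\ge3$.} The saving is at least $2Mh/3\ge(M/2+1/6)h$.

\emph{Case $h=2$.} If one of the $k$ sources lies outside the cluster, the expected saving is at least $M+1/2$, which suffices. Otherwise all of them lie in the second cell. That cell does not determine $G$, so $k\le M-1$. Then $\sum y(G')\le2M/(M+1)$, and the saving $M$ suffices.

\emph{Case $h=1$.} If $k\le M$, the expected saving is at least $k/2\ge(M+1)y(G)/2$. Now let $k=M+1$. The sources do not all lie in one cluster, since its root would then determine $G$. So either one source is always available, or two lie in different clusters. In both cases there are two elements of $B$ of which at least one has an available source with probability at least $2/3$. Counting these two as one gives
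\[
\E\min(k_0,M)\ge\frac23+\frac{M-1}{2}=\frac M2+\frac16 .
\]

This proves the claim. The cost before savings is $z+Mg_i$. Exactly $2(g_{i-1}-g_i)$ cells were merged, so the values $y(G')$ of the unmerged cells sum to at least $(y_i-2(g_{i-1}-g_i))^+$.
\end{proof}

Let $a$ be any number with $a\ge\E[g_{i-1}-y_i/2]$. Lemmas~\ref{lem:chain} and~\ref{lem:round} and Jensen's inequality give
\begin{equation}\label{eq:main}
D_{\le i}\ge K-\E z-Ma+\tfrac13(\E g_i-a)^+ .
\end{equation}
The last term forces an optimal protocol to merge cells, which lets us iterate the bound.

For independent demands, privacy and \eqref{eq:closed} give
\[
\frac{|G|}{K}\,\E[y(G)\mid Q_{1:i-1}]\ge\P(W_i\in G,\ W_1\notin G\mid Q_{1:i-1})
=\frac{K-|G|}{K}\cdot\frac{|G|}{K-M}.
\]
Dividing by $|G|/K$ and summing over cells yields $\E[y_i\mid Q_{1:i-1}]\ge K(g_{i-1}-1)/(K-M)$. Hence
\begin{equation}\label{eq:drift}
\E[g_{i-1}-y_i/2]\le1+\theta(\E g_{i-1}-1).
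\end{equation}

\begin{proof}[Converse for Theorem~\ref{thm:exact}]
Put $g_i^*=n/2^{i-1}$ for fresh demands and $g_i^*=1+\theta^{i-1}(n-1)$ for independent demands. In both cases the first $i$ claimed downloads sum to $K-Mg_i^*$. For fresh demands we consider $i\le t$ and use only $n\ge2^{t-1}$.

By Lemma~\ref{lem:first}, $D_1\ge n$, and equality forces $z=0$ and $g_1=n$ always. Suppose inductively that $D_{\le i-1}=K-Mg_{i-1}^*$ and $\E g_{i-1}\le g_{i-1}^*$. We show that $a=g_i^*$ is allowed in \eqref{eq:main}. For independent demands this is \eqref{eq:drift}.

For fresh demands, $g_{i-1}\ge n/2^{i-2}=g_{i-1}^*$, so $g_{i-1}=g_{i-1}^*$ always. Thus $\rho_{i-1}\le Mg_{i-1}^*$, and Lemma~\ref{lem:chain} forces equality always. In particular $\rho_{i-1}\ge2M$, so $S$ does not determine $[K]$. Since $S$ determines the cell of $W_1$, the demand $W_i$ lies outside that cell. By privacy every index is then served, so $y_i=g_{i-1}$, as required.

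Now \eqref{eq:main} gives $D_{\le i}\ge K-Mg_i^*$, and equality forces $\E g_i\le g_i^*$. This completes the induction. For fresh demands, equality through round $t$ gives $g_t=n/2^{t-1}$. This number must then be an integer, which proves the last sentence of the theorem.
\end{proof}

\begin{lemma}\label{lem:stable}
Let the demands be independent, let $i\ge2$, and suppose that $D_j\le d_j+b$ for all $j<i$. Then
\[
\E z=O(1),\qquad \E g_{i-1}\le n/2^{i-2}+O(1),\qquad D_i\ge d_i-O(1),
\]
with constants depending only on $M$, $i$ and $b$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:first} bounds $\E z$, and $g_1\le n$. Suppose that $\E g_{j-1}\le n/2^{j-2}+O(1)$ for some $2\le j\le i$. By \eqref{eq:drift} we may take $a=n/2^{j-1}+O(1)$ in \eqref{eq:main}. This gives
\[
D_{\le j}\ge d_1+\dots+d_j-O(1)+\tfrac13(\E g_j-a)^+ .
\]
For $j<i$ we obtain $\E g_j\le n/2^{j-1}+O(1)$. For $j=i$ we obtain the bound on $D_i$.
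\end{proof}

\subsection{The Total Download}

A protocol that is not optimal in round 1 need not have any blocks. To prove Theorem~\ref{thm:total}(b), we instead measure how much of $S$ each round exposes to the server. We then show that only the newly exposed part helps in that round. Lemma~\ref{lem:graph} handles the part that is still hidden, and a test on random samples handles the part exposed earlier.

\begin{lemma}\label{lem:graph}
Let $J\ge2$ be an integer. Consider a loopless digraph with $N\ge1$ vertices and $e$ arcs, of which $e_r$ are red and the rest are blue. Let $\tau$ count the triples $(u,x,y)$ such that $u\to x$ and $u\to y$ are blue arcs and $x\to y$ is an arc. Then some induced acyclic subgraph has at least
\[
\frac{(1-1/J)^2N^2}{e_r+\tau+3e/J+2\cdot4^{J^3}N}
\]
vertices.
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:total}(b)]
Fix an integer $J>t$. For $j=1,\dots,t$ in turn, define the constants
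\[
\gamma_j=e^{-(\Lambda_1+\dots+\Lambda_{j-1})},\quad
\lambda_j=\frac{2J4^{J^3}}{\gamma_j^2},\quad
\eta_j=\frac{\gamma_j^4}{2J^2\lambda_j^2},\quad
\Lambda_j=\max\Bigl(\lambda_j,\frac{128J}{\eta_j^3}\Bigr).
\]
Put $\delta=M/K$ and $\delta'=(M+1)/K$. Below, $o(1)$ refers to $M\to\infty$ and $\delta\to0$ with $t$ and $J$ fixed, and is uniform over protocols.

\medskip\noindent\textbf{Step 1: Samples.}
Given the queries, draw for each $j\le t$ a list of $N_j=\lceil\Lambda_j/\delta\rceil$ \emph{round-$j$ samples} from the law of $(S,W_j)$ given $Q_{1:j}$. All draws are conditionally independent. By privacy, the demand of each sample is uniform. By \eqref{eq:bal}, for $j<t$ its span contains any given index with probability $\delta'$.

Let $\Gamma_j$ be the set of indices that lie in no span of a sample of a round $k<j$. Conditionally on the queries, for all $v$ and $w$,
\begin{equation}\label{eq:pair}
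\P(v\in\Gamma_j)=\gamma_j+o(1),\qquad
\P(v,w\in\Gamma_j)\ge(1-2\delta')^{N_1+\dots+N_{j-1}}=\gamma_j^2-o(1).
\end{equation}
Changing one sample changes $|\Gamma_j|/K$ by at most $\delta'$. By the Efron--Stein inequality \cite{steele}, a function of $N$ independent variables with this property has variance at most $N\delta'^2/2$. Here that is $O(\delta)$, so
\begin{equation}\label{eq:conc}
\E\bigl|\,|\Gamma_j|/K-\gamma_j\bigr|=o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: Exposed indices.}
For $k<t$, fix $Q_{1:k}$ and let $S'$ be the side information set of a round-$k$ sample. For a fixed $M$-set $S$ define
\[
\cE_k(S)=\bigl\{v\in S:\ \E\bigl[\,|S\cap S'|\ \big|\ v\in S'\bigr]>\eta_kM\bigr\}.
\]
Set $\cE_t(S)=S$, $\cE_{<j}=\bigcup_{k<j}\cE_k$ and $\cN_j=\cE_j\setminus\cE_{<j}$. Let $m_j=\E|\cN_j(S)|$, where $S$ is now the user's set. Then $m_1+\dots+m_t=M$.

Again fix $k<t$, $Q_{1:k}$ and an $M$-set $S$, and write $\eta=\eta_k$. Call a round-$k$ sample \emph{close} if $|S\cap S'|\ge\eta M/2$, and let $p$ be the probability of this event. Since $\E|S\cap S'|=\delta M$, we have $p\le2\delta/\eta$. Say that $S$ \emph{passes test $k$} if at least $N_k(p-\eta\delta/4)$ of the round-$k$ samples are close.

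If $v\in\cE_k(S)$, then $\P(\text{close},\ v\in S')\ge\eta\delta/2$. So a sample conditioned on its span avoiding $v$ is close with probability at most
\[
\frac{p-\eta\delta/2}{1-\delta'}\le p-\frac{3\eta\delta}{8}
\]
once $\delta$ is small. With or without this conditioning, the number of close samples is binomial with variance at most $2N_k\delta/\eta$. Chebyshev's inequality and $N_k\delta\eta^3\ge128J$ give
\begin{align}
\P(S\text{ fails test }k)&\le1/J,\label{eq:t1}\\
\P(S\text{ passes test }k\mid v\text{ is in no round-$k$ span})&\le1/J\qquad(v\in\cE_k(S)).\label{eq:t2}
\end{align}

\medskip\noindent\textbf{Step 3: One sample of round $j$.}
Write $\Gamma=\Gamma_j$ and $\gamma=\gamma_j$. Let $(S,W)$ be a round-$j$ sample, and let $\Pi$ be the event that $S$ passes all tests $k<j$. Call the sample \emph{eligible} if $\Pi$ holds and $W\in\Gamma$.

The triple $(S,W,Q_{1:j})$ has the same law as the user's $(S,W_j,Q_{1:j})$, and the earlier samples depend on it only through $Q_{1:j-1}$. So, given $S$, $Q_{1:j-1}$ and the earlier samples, $W$ is uniform on $[K]\setminus S$. This is where we use that the protocol is online. With \eqref{eq:conc}, it shows that
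\[
\E[F\,\one_{W\in\Gamma}]=\gamma\,\E F+o(1)
\]
for every $[0,1]$-valued function $F$ of those conditioning variables. We apply this to $\one_\Pi$, to $|S\cap\Gamma|/M$, and to $\one_\Pi|\cE_{<j}(S)\cap\Gamma|/M$. Using \eqref{eq:pair}, \eqref{eq:t1}, \eqref{eq:t2} and the conditional independence of the lists, we get
\begin{align}
\P(\text{eligible})&\ge\gamma(1-t/J)-o(1),\label{eq:e0}\\
\E[\one_{W\in\Gamma}\,|S\cap\Gamma|]&=\gamma^2M+o(M),\label{eq:e1}\\
\E[\one_{\text{eligible}}\,|\cE_{<j}(S)\cap\Gamma|]&\le\gamma^2M/J+o(M).\label{eq:e2}
\end{align}
Next condition on $(S,W,Q_{1:j})$ and use the second part of \eqref{eq:pair}. It shows that the elements of $S\setminus\cN_j(S)$ contribute at least $\gamma^2(M-m_j)-o(M)$ to \eqref{eq:e1}. Therefore
\begin{equation}\label{eq:e3}
\E[\one_{W\in\Gamma}\,|\cN_j(S)\cap\Gamma|]\le\gamma^2m_j+o(M).
\end{equation}

\medskip\noindent\textbf{Step 4: A digraph for round $j$.}
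Take the first $\ell=\lceil\lambda_j/\delta\rceil$ round-$j$ samples $(S^a,W^a)$, and let the eligible ones be the vertices. For $a\ne b$, draw an arc $a\to b$ if $W^b\in S^a\cup\{W^a\}$. Color it blue if $W^b\in S^a\setminus\cE_j(S^a)$, and red otherwise.

The demand $W^b$ is uniform given the queries and all other samples, and $\P(W^b=W^a)=1/K=o(\delta)$. So \eqref{eq:e1}--\eqref{eq:e3} give
\[
\E e\le\ell^2\delta\gamma^2(1+o(1)),\qquad
\E e_r\le\ell^2\delta\gamma^2\Bigl(\frac{m_j}{M}+\frac1J+o(1)\Bigr).
\]

If $j=t$ there are no blue arcs, so $\tau=0$. For $j<t$, fix $Q_{1:j}$ and put
\[
\phi(w,v)=\P(v\in S\cup\{W\}\mid W=w),\qquad
\psi(w,v)=\P(w,v\in S\setminus\cE_j(S)).
\]
Three given samples form a triple counted by $\tau$ with probability at most $K^{-2}\sum_{w,v}\phi\psi$. We have $\sum\phi^2\le\sum\phi\le2KM$. With $S'$ an independent copy of $S$, the definition of $\cE_j$ gives
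\[
\sum_{w,v}\psi(w,v)^2\le\E\sum_{v\in S\setminus\cE_j(S)}\one_{v\in S'}\,|S\cap S'|\le\delta\eta_jM^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E\tau\le\ell^3\delta^2\sqrt{2\eta_j}=\ell^2\delta\gamma^2(1/J+o(1)).
\]

By the choice of $\lambda_j$, also $2\cdot4^{J^3}\ell\le\ell^2\delta\gamma^2/J$. Now apply Lemma~\ref{lem:graph}, the bound \eqref{eq:e0}, and the inequality $\E[U^2/V]\ge(\E U)^2/\E V$ (with $0/0=0$). The expected size of a largest acyclic set is at least
\begin{equation}\label{eq:len}
\frac{(1-1/J)^2(1-t/J-o(1))^2\,K}{m_j+(6/J+o(1))M}.
\end{equation}

\medskip\noindent\textbf{Step 5: Joining the rounds.}
Order an acyclic set so that all its arcs point backward. By recoverability it is then a chain at round $j$. Its demands lie in $\Gamma_j$, so they avoid the spans of all samples of earlier rounds. The chains of rounds $1,\dots,i$ therefore concatenate to a chain at round $i$. By Lemma~\ref{lem:chain}, $D_{\le i}$ is at least the sum of \eqref{eq:len} over $j\le i$. Choose $J$ large in terms of $t$ and $\varepsilon$, and then $M_0$ large.
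\end{proof}

This proof uses only the first $t$ rounds, so the bound also holds for a user who knows that it will stop after round $t$.

\section{Achievability Schemes}

\subsection{The Doubling Protocol}

Assume that $2^{t-1}(M+1)$ divides $K$. Round 1 is the Partition and Code scheme of \cite{kadhe}. The user sends a uniformly random unordered partition into $(M+1)$-sets, one of which is $S\cup\{W_1\}$, and receives the sum over each set. These sets are the blocks and the initial \emph{parts}. For a part $G$, let $\kappa(G)$ be a list of $M$ elements of one of its blocks, chosen by a public rule. Round $i$, for $2\le i\le t$, has three steps.

\medskip
\textbf{Step 1:} If $W_i$ lies in the part containing $S$, the user sends ``skip'' and the round ends. Otherwise it sends a uniformly random pairing of the parts in which its own part is paired with that of $W_i$.

\textbf{Step 2:} For each pair $\{G,G'\}$, the server returns the $M$ symbols $X_{\kappa(G)}+X_{\kappa(G')}$.

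\textbf{Step 3:} The user knows its part $G$. It finds $X_{\kappa(G')}$ for the partner $G'$ by subtraction, and then decodes $G'$. Each pair becomes one part.

\medskip
The number of parts is even before each of these rounds. If $n$ is a power of two, the protocol continues in the same way forever. Otherwise the user requests the whole database in round $t+1$.

\begin{lemma}\label{lem:double}
The doubling protocol is recoverable and private, and achieves the downloads of Theorem~\ref{thm:exact}.
\end{lemma}

\begin{proof}
By induction, any $M$ elements of a block determine its part. This gives recoverability. Each answer symbol involves only one part, and exactly $|G|-M$ symbols involve a part $G$. Together with any $M$ messages of a block of $G$ they determine $X_G$, so they are independent of those $M$ messages. Thus $S$ determines exactly its own part.

Suppose there are $g$ parts, each of size $s=K/g$. The probability of a skip is $(s-M)/(K-M)$ for independent demands, and $0$ for fresh demands when $g\ge2$. Otherwise the pairing is uniform. Hence $Q_i$ is independent of $(S,W_{1:i-1})$ given $Q_{1:i-1}$. So the privacy of earlier demands and \eqref{eq:bal}, which hold after round 1, are preserved.

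Given a pairing, $W_i=w$ has probability $(s/K)(1/s)=1/K$. Given a skip, it has probability $(s/K-M/K)/(s-M)=1/K$. Demands also stay uniform if the whole database is requested, because the user's part is uniform and \eqref{eq:bal} holds.

A pairing costs $Mg/2$ symbols, which gives $D_i=d_i$ for fresh demands. For independent demands, the expected decrease of $g$ is
\[
\frac g2\cdot\frac{K-s}{K-M}=(1-\theta)(g-1).
\]
So each round multiplies $\E g-1$ by $\theta$, and $D_i=M(n-1)(1-\theta)\theta^{i-2}$.
\end{proof}

\subsection{Arbitrary $K$}

For general $K$ we do not know the optimal earlier rounds. We therefore need a way to continue any protocol with exact privacy.

\begin{lemma}\label{lem:continue}
Consider the first $i-1\ge1$ rounds of any protocol for independent demands. Let $s=2^{i-2}(M+1)$, and let $r$ be the number of indices outside the cells of $\cG_{i-1}$ of size $s$. These rounds extend to a protocol with $D_i\le d_i+2\E r+4s$.
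\end{lemma}

\begin{proof}
Fix $Q_{1:i-1}$. Call the cells of size $s$ \emph{full}. Let $f$ be their number and $R$ the set of the other $r$ indices. By \eqref{eq:closed}, $S\cup\{W_1\}$ lies in $R$ or in one full cell. Let $c$ be the least integer with $c\ge r/s+2$ and $c\equiv f\pmod2$. Then $r+cs\le2r+4s$. If $c>f$, request all $K\le r+cs$ messages.

Otherwise, a query $q$ names $c$ full cells as \emph{open} and pairs the remaining full cells. The server sends $R$ and the open cells uncoded, and $X_{\kappa(G)}+X_{\kappa(G')}$ for each pair. This costs at most $r+cs+Mf/2\le2r+4s+d_i$ symbols.

To choose $q$, put
\[
\alpha=\frac{f}{c(K-M)},\qquad \beta=\frac{1-\alpha(r+s-M)}{(c-1)s}.
\]
Here $\beta\ge0$, because $(r+s-M)/(K-M)\le(r+s)/K\le c/f$. Define a probability distribution $p(\cdot\mid S,q)$ on $[K]\setminus S$ as follows.
\begin{itemize}
\item If $S$ lies in a paired cell, $p$ is uniform on the partner cell.
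\item If $S\subseteq R$, then $p$ equals $1/(K-M)$ on $R\setminus S$ and $\alpha$ on the open cells.
\item If $S$ lies in an open cell $G$, then $p$ equals $\alpha$ on $R\cup(G\setminus S)$ and $\beta$ on the other open cells.
\end{itemize}

Let $p_0$ be the uniform law on queries. Under $p_0$, each full cell is open with probability $c/f$, and $\alpha c/f=1/(K-M)$. So, for $w\notin S$, the average of $p(w\mid S,q)$ over $q$ is $1/(K-M)$ whenever $S$ and $w$ do not lie in two different full cells. The averages for the remaining $w$ are equal by symmetry, so they too are $1/(K-M)$.

The user can therefore send $q$ with probability $(K-M)p_0(q)p(W_i\mid S,q)$. Then $Q_i$ is independent of $(S,W_{1:i-1})$, and $W_i$ has conditional law $p(\cdot\mid S,Q_i)$. This gives recoverability, and preserves \eqref{eq:bal} and the privacy of earlier demands.

Finally, we compute $\P(W_i=w\mid Q_{1:i})$ from the uniformity of $W_1$ and \eqref{eq:bal}. For $w$ in a paired cell, in $R$, and in an open cell, it is respectively
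\[
\frac sK\cdot\frac1s,\qquad
\frac{r-M}{K(K-M)}+\frac{cs}{K}\alpha,\qquad
\frac{r+s-M}{K}\alpha+\frac{(c-1)s}{K}\beta .
\]
Each equals $1/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allK}]
Lemma~\ref{lem:first} gives $1/C_1\ge n$. For an upper bound, consider a uniformly random partition with one part of size between $M+1$ and $2M+1$ and all other parts of size $M+1$. Draw $W_1$ uniformly, and draw $S$ uniformly from the rest of its part. By symmetry $(S,W_1)$ has the correct law, so the user can sample the partition conditionally on $(S,W_1)$. Privacy and \eqref{eq:bal} hold by construction. The server sends the exceptional part uncoded and one sum for every other part. Hence $1/C_1\le n+2M$.

Now let $i\ge2$, and take any protocol that achieves $C_1,\dots,C_{i-1}$. By induction, Lemma~\ref{lem:stable} applies with constants depending only on $M$ and $i$. So $1/C_i\ge d_i-O(1)$. The number of cells of $\cG_{i-1}$ that are not full is at most
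\[
\sum_{G\in\cG_{i-1}}(s-|G|)=sg_{i-1}-K+z,
\]
and this has expectation $O(1)$ by the same lemma. Thus $\E r=O(1)$, and Lemma~\ref{lem:continue} gives $1/C_i\le d_i+O(1)$.
\end{proof}

\subsection{Dividing the Side Information}

We run Partition and Code with a new share of $S$ in each round. To keep privacy exact, we align the partitions so that the queries treat all indices alike.

\begin{proof}[Proof of Theorem~\ref{thm:total}(a)]
Put $r_j=m_j+1$ and $P=r_1\cdots r_t$. We may assume that $K$ is large in terms of $M$ and $t$, since otherwise the user can download everything.

\medskip\noindent\textbf{Step 1: $K'$ messages with $P\mid K'$, and a side information set $S'$ of size $M-1$.}
Call a sequence of partitions $(\cP_1,\dots,\cP_j)$ of the indices a \emph{grid} if, under some bijection with
\[
[r_1]\times\dots\times[r_j]\times[K'/(r_1\cdots r_j)],
\]
each $\cP_k$ consists of the lines in direction $k$. Its \emph{components} are the sets with a fixed last coordinate. The permutations that preserve every $\cP_k$ act transitively on the indices.

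In round $j\le t$, the user picks a uniformly random $m_j$-subset $S_j$ of $S'\setminus(S_1\cup\dots\cup S_{j-1})$. Suppose that the elements of $S_j\cup\{W_j\}$ lie in distinct components of the current grid. Relabeling coordinates within components shows that the grid extends by a partition $\cP_j$ that has $S_j\cup\{W_j\}$ as a part. The user sends a uniformly random such $\cP_j$, receives the $K'/r_j$ sums over its parts, and decodes $X_{W_j}$. If the elements are not in distinct components, or if round $t+1$ is reached, the user requests the whole database and sends empty queries afterward.

The joint law of demands and queries is invariant under permutations of the indices. Every query sequence is fixed by a transitive group. So every demand is uniform given the queries.

Given $W_{1:j}$, $S_1,\dots,S_{j-1}$ and the earlier queries, $S_j$ is a uniform $m_j$-subset of at least $K'-M-t$ indices. Components have at most $P$ elements. So the whole database is requested in round $j\le t$ with probability $O_{M,t}(1/K')$, and $D_j\le K'/r_j+O_{M,t}(1)$.

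\medskip\noindent\textbf{Step 2: General $K$.}
Choose $b\in[P]$ with $P\mid K-b$. The user picks $s_0\in S$ uniformly and sets $S'=S\setminus\{s_0\}$. With probability $Mb/K$ it picks a uniform $b$-set $Y$ with $Y\cap S=\{s_0\}$. Otherwise it picks a uniform $b$-set $Y$ disjoint from $S$. It downloads $X_Y$ in round 1. By symmetry, $S'$ is a uniform subset of $[K]\setminus Y$ given $Y$.

The user runs Step 1 on $[K]\setminus Y$ with demands $V_j$. If $W_j\notin Y$, then $V_j=W_j$. Otherwise $V_j$ is a dummy, drawn so that $V_j$ is uniform on $[K]\setminus(Y\cup S')$ given $(Y,S',s_0)$. This is possible because $1/(K-M)\le1/(K-b-M+1)$. The $V_j$ are then independent demands for Step 1. Given $(Y,S')$, they and the queries are independent of $s_0$. For $j\le i$,
\[
\P(W_j\notin Y\mid Y,S',s_0,V_{1:i},Q_{1:i})=\one_{V_j\ne s_0}\,\frac{K-b-M+1}{K-M}.
\]
Given $(Y,S')$, the index $s_0$ equals any fixed element of $[K]\setminus(Y\cup S')$ with probability $(1-Mb/K)/(K-b-M+1)$. Averaging over $s_0$ therefore gives $1-b/K$, whatever the value of $V_j$.

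Since $V_j$ is uniform on $[K]\setminus Y$ given the queries, each $w\notin Y$ equals $W_j$ with probability $1/K$. By symmetry within $Y$, so does each $w\in Y$.
\end{proof}

\begin{example}
Let $K=12$ and $M=2$. The optimal downloads in the first three rounds are $4,4,2$ for fresh demands and $4,\,3.6,\,1.44$ for independent demands. For $K=36$ and $M=2$, where $n$ is not a power of two, they are $12,12,6$ for fresh demands.

Now let $M=99$, with independent demands and $K$ large. A protocol that achieves $C_1$ and $C_2$ downloads $0.505K+O(1)$ in two rounds. Taking $m_1=m_2=49$ in Theorem~\ref{thm:total}(a) gives $0.04K+O(1)$.
\end{example}

\section*{Appendix: Proof of Lemma~\ref{lem:graph}}

For each triple counted by $\tau$, recolor $u\to x$ red. This adds at most $\tau$ red arcs. So it suffices to treat the case $\tau=0$, in which adjacent vertices have no common blue in-neighbor. Put
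\[
\sigma=4^{-J^2},\qquad \Delta=e/N+2\sigma^{-J},\qquad p_k=\sigma^{-k}/\Delta\le\tfrac12\quad(0\le k<J).
\]

Let $U_0$ be the vertex set. In stage $k=0,\dots,J-1$, mark each vertex of $U_k$ independently with probability $p_k$. Let $b(v)$ be the number of blue arcs from $U_k$ into $v$. A vertex $v\in U_k$ survives into $U_{k+1}$ if all of the following hold:
\begin{itemize}
\item $p_kb(v)\le J^2$;
\item no vertex marked in this stage has a blue arc to $v$;
\item an independent coin with success probability $\sigma/(1-p_k)^{b(v)}$ succeeds.
\end{itemize}
The coin exists because $(1-p_k)^{b(v)}\ge4^{-p_kb(v)}\ge\sigma$ under the first condition.

Given the past, each vertex of $U_k$ survives with probability $\sigma$ or $0$, and adjacent vertices survive independently. Hence $\P(v\in U_k)\le\sigma^k$, and $\P(x,y\in U_k)\le\sigma^{2k}$ for every arc $x\to y$. The expected number of vertices of $U_k$ that violate the first condition is thus at most $p_k\sigma^{2k}e/J^2\le\sigma^kN/J^2$. By induction, $\E|U_k|\ge(1-k/J^2)\sigma^kN$.

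Form an undirected graph $H$ whose vertices are the pairs $(v,k)$ with $v$ marked in stage $k$. Join distinct vertices $(x,k)$ and $(y,l)$ with $k\le l$ if $x=y$ or $x\to y$. An independent set of $H$ gives distinct vertices of the digraph among which every arc goes to a strictly earlier stage. These vertices induce an acyclic subgraph. The bounds on $U_k$ give
\[
(1-1/J)\,JN/\Delta\le\E|H|\le JN/\Delta .
\]

There are three kinds of edges in $H$.
\begin{itemize}
\item An arc gives an edge within stage $k$ with probability at most $\sigma^{2k}p_k^2=\Delta^{-2}$.
\item For $k<l$, a blue arc $x\to y$ gives no edge between $(x,k)$ and $(y,l)$. If the arc is red, the survival of $y$ in stage $k$ is independent of the mark of $x$. It then gives an edge with probability at most $\sigma^{2k}p_k\sigma^{l-k}p_l=\Delta^{-2}$.
\item A vertex is marked in both stages $k<l$ with probability at most $\sigma^kp_k\sigma^{l-k}p_l\le\sigma^{-J}\Delta^{-2}$.
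\end{itemize}
So the number $e(H)$ of edges satisfies $2\E e(H)\le(2Je+J^2e_r+J^2\sigma^{-J}N)/\Delta^2$.

By Tur\'an's theorem \cite{alon}, $H$ has an independent set of size at least $|H|^2/(|H|+2e(H))$. By the Cauchy--Schwarz inequality, the expectation of this quantity is at least
\[
\frac{(\E|H|)^2}{\E|H|+2\E e(H)}\ge\frac{(1-1/J)^2N^2}{N\Delta/J+2e/J+e_r+\sigma^{-J}N}.
\]
Since $N\Delta/J\le e/J+\sigma^{-J}N$ and $\sigma^{-J}=4^{J^3}$, the lemma follows. \qed

\end{document}
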